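# Sharp bandwidth and threshold conditions for kernel estimators of Shannon's entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouzebda and Elhattab studied thresholded kernel estimators of entropy uniformly in the bandwidth. Their consistency condition for the integral estimator is $nh^d\gamma_n^4/\log n\to\infty$, where $\gamma_n$ is the threshold. We determine how far it can be weakened over the Lipschitz densities with finite entropy. Our kernels are nonnegative, Lipschitz, compactly supported and maximal at the origin, and our bandwidths decrease faster than every power of $1/\log n$.

If one bandwidth is used at all points, $nh^d\to\infty$ is necessary and sufficient. If a bandwidth matrix may be chosen at each point, $\log n$ must be replaced by the metric entropy $\Lambda_n$ of the permitted shapes. The resubstitution estimator is then uniformly consistent if and only if $nh^d(\gamma_n\vee\Lambda_n^{-1})^\varepsilon/\Lambda_n\to\infty$ for some $\varepsilon>0$. When $\Lambda_n\to\infty$ and $\gamma_n$ is at least a power of $1/\log n$, the integral estimator is uniformly consistent if and only if $\liminf nh^d\gamma_n/\Lambda_n>0$. Under a stronger bandwidth condition and for compactly supported densities, we also find the exact almost sure size of the stochastic error.

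*AMS Subject Classification:* 62G05; 62G07; 62G20; 60F15.

*Keywords:* Entropy; Kernel estimation; Uniform in bandwidth; Local bandwidth matrices; Lower bounds.

## 1. Introduction and estimation

Let $X_1,X_2,\dots$ be independent random vectors in $\mathbb R^d$ with density $f$. We wish to estimate
$$H(f)=-\int f(x)\log f(x)\,dx .$$
Throughout, $f$ belongs to the class $\mathcal F$ of Lipschitz densities with $\int f|\log f|<\infty$. Such densities are bounded. They need not have compact support or any finite moment.

Two classical estimators are the integral estimator of Dmitriev and Tarasenko (1973) and the resubstitution estimator of Ahmad and Lin (1976). Györfi and van der Meulen (1987) studied consistency under weak assumptions, and Paninski and Yajima (2008) showed that heavy undersmoothing is possible. Han, Jiao, Weissman and Wu (2020) obtained minimax rates and showed that the integral estimator misses them. Giné and Mason (2008) proved uniform-in-bandwidth limit theorems that apply to densities bounded away from zero on their support.

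The closest work is that of Bouzebda and Elhattab (2011), who discard the points where the density estimate falls below a threshold $\gamma_n$. In our normalization, their bounds on the stochastic error are of order
$$\gamma_n^{-2}\sqrt{\frac{\log(1/h)\vee\log\log n}{nh^d}}\qquad\text{and}\qquad\gamma_n^{-1}\sqrt{\frac{\log(1/h)\vee\log\log n}{nh^d}}$$
for the integral and the resubstitution estimator respectively. Their consistency statement for the former, over $\mathcal F$, requires $nh^d\gamma_n^4/\log n\to\infty$. They note that each coordinate may have its own bandwidth, and they ask for uniformity in the threshold.

Their logarithm comes from the supremum-norm bound of Einmahl and Mason (2005). One purpose of that bound is to allow bandwidths that depend on both the data and the location; see Dony and Einmahl (2006). Local choices of this kind are standard in density estimation (Terrell and Scott, 1992), and locally fitted ellipsoids are used in entropy estimation (Lord, Sun and Bollt, 2018).

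We show that the logarithm is unnecessary for a global bandwidth, but is the exact price of choosing an arbitrary ellipsoid at each point. In the latter setting the correct power of the threshold is $1$ for the integral estimator and arbitrarily small for the resubstitution estimator.

Write $\|\cdot\|$ for the operator norm. The following conditions are in force throughout.

**(K)** $K\ge0$ is Lipschitz, $\int K=1$, $K(t)=0$ for $|t|\ge1/2$, and $K(0)=\max K=:\kappa$.

**(B)** $0<h_n'\le h_n''\le1$ and $\log(1/h_n'')/\log\log n\to\infty$. The set of *shapes* $\mathcal S_n$ is a nonempty compact subset of $\{S\in SL_d(\mathbb R):\|S\|\le h_n''/h_n'\}$.

**(T)** $0\le\gamma_n\le\bar\gamma_n\le1/e$ and $\bar\gamma_n\to0$.

The condition on $h_n''$ is that of Bouzebda and Elhattab. Condition (K) is narrower than theirs; a rescaled product Epanechnikov kernel satisfies both. The permitted bandwidth matrices are
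$$\mathcal B_n=\{hS:\ S\in\mathcal S_n,\ h\ge h_n',\ h\|S\|\le h_n''\}.$$
The choice $\mathcal S_n=\{I\}$ gives the usual range $h_n'\le h\le h_n''$. Put
$$f_{n,B}(x)=\frac1{n\det B}\sum_{i=1}^nK\big(B^{-1}(x-X_i)\big),\qquad f_B(x)=\mathbb Ef_{n,B}(x).$$
Let $\ell_\gamma(t)=\mathbf 1\{t\ge\gamma\}\log t$ and $\phi_\gamma(t)=t\ell_\gamma(t)$, with $\phi_\gamma(0)=0$. A *rule* is a Borel map $\mathbf B:\mathbb R^d\to\mathcal B_n$. The two estimators are
$$H^{(1)}_{n,\mathbf B,\gamma}=-\int\phi_\gamma\big(f_{n,\mathbf B(x)}(x)\big)\,dx,\qquad 
H^{(2)}_{n,\mathbf B,\gamma}=-\frac1n\sum_{i=1}^n\ell_\gamma\big(f_{n,\mathbf B(X_i)}(X_i)\big).$$
We study
$$\Delta_n^{(j)}(f)=\sup_{\mathbf B}\ \sup_{\gamma_n\le\gamma\le\bar\gamma_n}\big|H^{(j)}_{n,\mathbf B,\gamma}-H(f)\big|,$$
and the same supremum over constant rules, denoted by $\Delta_n^{(j),\mathrm c}(f)$. The suprema are taken sample by sample, so they cover data-driven choices.

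Section 2 states the results and Section 3 discusses their scope. The proofs are in Section 4.

## 2. Main results

Put $k_n=n(h_n')^d$. We begin with constant rules, which include the setting of Bouzebda and Elhattab.

**Theorem 2.1.** *Let $j\in\{1,2\}$. If $k_n\to\infty$, then $\Delta_n^{(j),\mathrm c}(f)\to0$ a.s. for every $f\in\mathcal F$. If $k_n\not\to\infty$, this convergence fails for every compactly supported $f\in\mathcal F$.*

The threshold may be zero here, and the shapes play no role. For general rules they are decisive. Define a left-invariant pseudometric on $SL_d(\mathbb R)$ by
$$\rho(S,S')=\log\max\big(\|S^{-1}S'\|,\|S'^{-1}S\|\big).$$
Let $N_n$ be the largest number of elements of $\mathcal S_n$ at mutual distances greater than $1$, and set
$$\Lambda_n=1+\log N_n .$$

**Theorem 2.2.** *We have $\Delta_n^{(2)}(f)\to0$ a.s. for every $f\in\mathcal F$ if and only if*
$$\frac{k_n\,(\gamma_n\vee\Lambda_n^{-1})^{\varepsilon}}{\Lambda_n}\longrightarrow\infty\quad\text{for some }\varepsilon>0.\tag{2.1}$$
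*If $k_n/\Lambda_n\to\infty$ but (2.1) fails, then $\limsup\Delta_n^{(2)}(f)=\infty$ a.s. for some $f\in\mathcal F$.*

Bouzebda and Elhattab recommend thresholds that are powers of $1/\log n$. For the integral estimator we accordingly assume
$$\gamma_n\ge(\log n)^{-\alpha}\quad\text{for some }\alpha>0\text{ and all large }n.\tag{2.2}$$

**Theorem 2.3.** *Assume (2.2) and $\Lambda_n\to\infty$. Then $\Delta_n^{(1)}(f)\to0$ a.s. for every $f\in\mathcal F$ if and only if*
$$\liminf_{n\to\infty}\frac{k_n\gamma_n}{\Lambda_n}>0.\tag{2.3}$$
*If $k_n\to\infty$ but (2.3) fails, then $\limsup\Delta_n^{(1)}(f)=\infty$ a.s. for some $f\in\mathcal F$.*

In all three theorems, failure occurs along a deterministic subsequence. The conditions are therefore also necessary for convergence in probability.

We next consider rates. Following Bouzebda and Elhattab, define $\widehat{\mathbb E}H^{(j)}_{n,\mathbf B,\gamma}$ by replacing $f_{n,B}$ with $f_B$ in $H^{(j)}_{n,\mathbf B,\gamma}$, except inside the indicator. Put
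$$\sigma_1(f)=\|K\|_2\int\sqrt f\,|1+\log f|,\qquad \sigma_2(f)=\|K\|_2\int\sqrt f .$$
These integrals run over $\{f>0\}$ and may be infinite.

**Theorem 2.4.** *Assume that $\Lambda_n\to\infty$ and $k_n/\Lambda_n\to\infty$. Let $j\in\{1,2\}$.*

*(a) For every $f\in\mathcal F$,*
$$\liminf_{n\to\infty}\sqrt{\frac{k_n}{2\Lambda_n}}\ \Delta_n^{(j)}(f)\ge\sigma_j(f)\quad a.s.$$

*(b) Suppose also that $f$ has compact support, that (2.2) holds, and that $\liminf k_n\gamma_n^2/\Lambda_n>0$. Then, for either sign,*
$$\lim_{n\to\infty}\sqrt{\frac{k_n}{2\Lambda_n}}\ \sup_{\mathbf B}\ \pm\Big(H^{(j)}_{n,\mathbf B,\gamma_n}-\widehat{\mathbb E}H^{(j)}_{n,\mathbf B,\gamma_n}\Big)=\sigma_j(f)\quad a.s.$$

It remains to evaluate $\Lambda_n$ in the usual cases. For scalar bandwidths, $\Lambda_n=1$.

**Proposition 2.5.** *Let $d\ge2$ and $h_n''/h_n'\to\infty$. If $\mathcal S_n$ consists of all positive diagonal matrices allowed by (B), then $\Lambda_n\sim(d-1)\log\log(h_n''/h_n')$. If it consists of all matrices allowed by (B), then $\Lambda_n\sim d(d-1)\log(h_n''/h_n')$.*

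**Remark 2.6.** Let $d\ge2$, $\log(h_n''/h_n')\asymp\log n$ and $\gamma_n=(\log n)^{-\alpha}$. The necessary and sufficient conditions for uniform consistency over $\mathcal F$ are then as follows.

| Rules | Integral estimator | Resubstitution estimator |
|---|---|---|
| One bandwidth or matrix for all points | $k_n\to\infty$ | $k_n\to\infty$ |
| A diagonal matrix at each point | $\liminf k_n\gamma_n/\log\log n>0$ | $k_n/(\log\log n)^{1+\varepsilon}\to\infty$ for some $\varepsilon>0$ |
| Any matrix at each point | $\liminf k_n\gamma_n/\log n>0$ | $k_n/(\log n)^{1+\varepsilon}\to\infty$ for some $\varepsilon>0$ |

In the last row, the familiar condition $k_n/\log n\to\infty$ is insufficient for both estimators. Under the hypotheses of Theorem 2.4(b), the stochastic error in that row has exact order $\sqrt{\log n/k_n}$. Thus the factors $\gamma_n^{-2}$ and $\gamma_n^{-1}$ can be removed from the rate, while the logarithm cannot.

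**Remark 2.7.** Theorem 2.4(a) also limits the "100%" certainty intervals proposed by Bouzebda and Elhattab. If intervals of a common half-width, centred at the estimates, are to contain $H(f)$ for all rules at once, that half-width must be asymptotically at least $\sigma_j(f)\sqrt{2\Lambda_n/k_n}$.

**Remark 2.8.** An iterated logarithm is known to arise from anisotropy at a single point; see Klutchnikoff (2014) and the upper functions of Lepski (2012). Our proofs use two further established ideas. One is spatial decomposition after Poissonization, as in Giné, Mason and Zaitsev (2003). The other is the truncated second moment of a likelihood ratio, as in the detection literature (for example, Arias-Castro, Candès and Durand, 2011). To our knowledge, the conditions (2.1) and (2.3) and the limits in Theorem 2.4 are new.

## 3. Concluding remarks and future work

There are two obstructions to uniform consistency. First, a rule can search among about $e^{\Lambda_n}$ windows for one containing too many or too few observations. Second, this search is much more effective where the density is below $\Lambda_n/k_n$. Finite entropy places too weak a restriction on such regions, and the threshold conditions are exactly what is needed to control them.

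Our lower bounds concern the supremum over rules. They do not prevent a particular local rule from performing better, and they are not minimax bounds.

Signed kernels are not covered. When $\Lambda_n$ is bounded and (2.2) holds, the proof of Theorem 2.3 shows that $k_n\gamma_n\to\infty$ is sufficient for the integral estimator. We have not determined the exact condition in that case.

## 4. Proofs

Constants $c,C>0$ may depend on $d$, $K$, $f$ and the constants in the hypotheses. They do not depend on $n$ or on the points $x,u$ below. Estimates are asserted for large $n$, uniformly in $x$ and $u$. We usually omit the index in $k_n,N_n,\Lambda_n$, and write
$$r=h_n'',\qquad\delta=\Lambda/k,\qquad m=m(x)=\sup_{x+rU}f,$$
where $U$ is the closed unit ball. Let $L$ be a Lipschitz constant of $f$. Put $\phi=\phi_0$ and $\psi(z)=z\log z-z+1$, so that $0\le\psi(z)\le(z-1)^2$.

For a finite configuration $\omega$ and $|u|\le1/2$, set
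$$p_B(x,u)=\frac1{n\det B}\sum_{y\in\omega}K\big(B^{-1}(x-y)+u\big),\qquad\hat p_B(x,u)=p_B(x,u)+\frac{K(u)}{n\det B}.$$
We omit $u$ when it is zero. If $\omega$ is the sample $\mathcal X_n=\{X_1,\dots,X_n\}$, then $p_B(x)=f_{n,B}(x)$. If $\omega=\mathcal X_n\setminus\{X_i\}$, then $\hat p_B(X_i,u)=f_{n,B}(X_i+Bu)$.

Probabilities and expectations involving $p_B$ or $\hat p_B$ refer to $\omega=\Pi$, a Poisson process with intensity $nf$. We use Mecke's formula
$$\mathbb E\sum_{y\in\Pi}F(y,\Pi\setminus\{y\})=n\int\mathbb EF(y,\Pi)f(y)\,dy;$$
see Last and Penrose (2018). All pointwise suprema below are Borel, since they are taken over compact sets and the functions are continuous on each of two $\sigma$-compact pieces.

### Preliminary lemmas

**Lemma 4.1.** *(i) A $\rho$-ball of radius $R\ge1$ contains at most $e^{CR}$ points at mutual distances greater than $1$.*

*(ii) For $S,S'\in SL_d(\mathbb R)$, the volume of $SU\cap S'U$ is at most $Ce^{-\rho(S,S')/d}$.*

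*Proof.* (i) We may centre the ball at $I$, so that $\|A\|,\|A^{-1}\|\le e^R$ on it. If $\|A-A'\|\le e^{-R}$, then $\rho(A,A')\le\log2$. A volume comparison in $\mathbb R^{d^2}$ gives the bound $(3e^{2R})^{d^2}$.

(ii) Let $s\le1$ be the least singular value of $A=S^{-1}S'$. Then $\|A^{-1}\|=1/s$ and $\|A\|\le s^{1-d}$, so $s\le e^{-\rho(S,S')/d}$. The set $U\cap AU$ lies in a slab of half-width $s$. ∎

Fix $S_1,\dots,S_N\in\mathcal S_n$ at mutual distances greater than $1$. Then $\mathcal B_n$ is covered by the *cells*
$$\mathcal C_{i,l}=\{hS\in\mathcal B_n:\ \rho(S,S_i)\le1,\ e^l\le h/h_n'<e^{l+1}\},\qquad 1\le i\le N,\quad l\ge0.$$
Put $T_{i,l}=e^lh_n'S_i$ and $w_l=ke^{dl}$. Every $B\in\mathcal C_{i,l}$ has the form $T_{i,l}A$ with $\|A\|,\|A^{-1}\|\le e^2$, and satisfies $w_l\le n\det B\le e^dw_l$. For a nonempty cell, $\|T_{i,l}\|\le er$.

**Lemma 4.2.** *Let $D=\sup_{B\in\mathcal B_n}|p_B(x,u)-f_B(x+Bu)|$. For $0<\eta\le1$ and $s\ge1$,*
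$$\mathbb P\Big(D>(\|K\|_2+\eta)\sqrt{2ms\delta}+C_\eta s\delta\Big)\le C_\eta e^{-(s-1)\Lambda}.$$

*Proof.* Write $\varphi_B(y)=K(B^{-1}(x-y)+u)/(n\det B)$. In one cell,
$$\|\varphi_B\|_\infty\le\kappa/w_l,\qquad n\int\varphi_B^2f\le m\|K\|_2^2/w_l.$$
For $B=T_{i,l}A$ and $B'=T_{i,l}A'$ in that cell, $|\varphi_B-\varphi_{B'}|\le C\|A-A'\|/w_l$. This difference is supported on a set of $nf$-mass at most $Cmw_l$.

Bernstein's inequality for Poisson integrals states that
$$\Big|\int\varphi\,d\Pi-n\int\varphi f\Big|\le\Big(2tn\int\varphi^2f\Big)^{1/2}+t\|\varphi\|_\infty$$
with probability at least $1-2e^{-t}$.

Take nets of mesh $\theta2^{-q}$, $q\ge0$, in the set of matrices $A$ of the cell, with at most $C_\theta2^{qd^2}$ elements. Apply the inequality with $t\ge1$ on the coarsest net. Apply it with $t+qd^2$ to the difference between each point of level $q$ and a nearest point of level $q-1$. Summing along chains, the supremum over the cell is at most
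$$(\|K\|_2+C\theta)\sqrt{2mt/w_l}+Ct/w_l$$
outside an event of probability $C_\theta e^{-t}$. Choose $C\theta\le\eta$ and $t=s\Lambda e^{dl}$, and use $N\sum_l\exp(-s\Lambda e^{dl})\le Ce^{-(s-1)\Lambda}$. ∎

**Lemma 4.3.** *Assume (2.1). For $f(x)K(u)>0$, let*
$$\zeta_n(x,u)=\sup_{B\in\mathcal B_n}\ \sup_{\gamma_n\le\gamma\le\bar\gamma_n}\big|\ell_\gamma(\hat p_B(x,u))-\log f(x)\big|.$$
*Then $\int f(x)\,\mathbb E\zeta_n(x,0)\,dx\to0$ and $\iint f(x)K(u)\,\mathbb E\zeta_n(x,u)\,du\,dx\to0$.*

*Proof.* Condition (2.1) gives $\delta\to0$ and
$$\log(\Lambda\wedge\gamma_n^{-1})\le C\log(1/\delta).\tag{4.1}$$
By Lemma 4.2, $\zeta_n(x,u)\to0$ in probability. Put $J=1+|\log f(x)|+|\log K(u)|$. By uniform integrability and dominated convergence, it suffices to prove $\mathbb E\zeta_n^2\le CJ^2$. Lemma 4.2 controls the positive part of $\ell_\gamma(\hat p_B)$, so consider its negative part.

For a nonempty cell let $E=x+c_0f(x)K(u)T_{i,l}U$, with $c_0$ a small constant. By the Lipschitz conditions, all $y\in E$ and all $B$ in the cell satisfy
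$$f(y)\ge f(x)/2,\qquad K(B^{-1}(x-y)+u)\ge K(u)/2.$$
Hence
$$\hat p_B(x,u)\ge cK(u)\frac{1+\Pi(E)}{w_l},\qquad\mathbb E\Pi(E)\ge bw_l,\qquad b:=c\big(f(x)K(u)\big)^{d+1}\le1 .$$

Fix $s\ge1$. We have $\mathbb P(\Pi(E)\le bw_l/2)\le e^{-bw_l/8}$. The sum of these bounds over the cells with $bw_l>8s\Lambda$ is at most $Ce^{-s}$. Outside an event of this probability, $\hat p_B\ge cK(u)b$ on all those cells.

On every other cell, $\hat p_B\ge cK(u)b/(s\Lambda)$. The existence of such a cell also implies $1/\delta\le8s/b$. Since always $-\ell_\gamma\le\log(1/\gamma_n)$, inequality (4.1) gives on such a cell
$$-\ell_\gamma(\hat p_B)\le\log(\Lambda\wedge\gamma_n^{-1})+\log^+\frac{s}{cK(u)b}\le C(J+\log s).$$
Thus $\sup_{B,\gamma}(-\ell_\gamma(\hat p_B))\le C(J+\log s)$ with probability at least $1-Ce^{-s}$. This proves the second-moment bound. ∎

The next lemma turns Poisson expectations into almost sure statements. Call a measurable function $\xi_n(x,\omega)$ *local* if it depends on $\omega$ only through $\omega\cap(x+rU)$. Put $d\mu_1=dx$, $d\mu_2=f\,dx$, and
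$$\mathcal T_1\xi_n=\int\xi_n(x,\mathcal X_n)\,dx,\qquad\mathcal T_2\xi_n=\frac1n\sum_{i=1}^n\xi_n(X_i,\mathcal X_n\setminus\{X_i\}).$$

**Lemma 4.4.** *Let $L_n$ be a fixed positive power of $\log n$. Let $\xi_n$ be local, with $\int\mathbb E|\xi_n|\,d\mu_j\le L_n$, and set $R_n=\mathcal T_j\xi_n-\int\mathbb E\xi_n\,d\mu_j$.*

*(a) If $|\xi_n|\le L_n$, then for all $\varepsilon,q>0$ we have $\mathbb P(|R_n|>\varepsilon)\le n^{-q}$ for $n\ge n_0$, where $n_0$ does not depend on $\xi_n$.*

*(b) If $\int\mathbb E\big[|\xi_n|\mathbf 1\{|\xi_n|>L_n\}\big]\,d\mu_j=O(n^{-2})$, then $R_n\to0$ a.s.*

*Proof.* The process $\Pi$ has exactly $n$ points with probability at least $1/(3\sqrt n)$. We may therefore replace $\mathcal X_n$ by $\Pi$, at the cost of a factor $3\sqrt n$ in probabilities. After this replacement $R_n$ is centred, by Fubini's theorem or Mecke's formula.

(a) Partition $\mathbb R^d$ into cubes $Q$ of side $r$, and let $Y_Q$ be the contribution of $x\in Q$ to $\mathcal T_j\xi_n$. These variables fall into $3^d$ classes, each consisting of independent variables. With $v=(1\vee\|f\|_\infty)r^d+1/n$, we claim that
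$$\sum_Q\mathbb E\big[Y_Q^2e^{\lambda|Y_Q|}\big]\le CL_n^2v\qquad\text{for }0\le\lambda\le1/(L_nv).$$
For $j=1$, use $|Y_Q|\le L_nr^d$ and $\sum_Q\mathbb E|Y_Q|\le L_n$. For $j=2$, use $|Y_Q|\le L_n\Pi(Q)/n$. Here $\nu=\mathbb E\Pi(Q)\le nv$, and $\theta=\lambda L_n/n$ satisfies $\theta\le1$ and $\theta\nu\le1$. Therefore
$$\mathbb E\big[\Pi(Q)^2e^{\theta\Pi(Q)}\big]=(\nu e^\theta+\nu^2e^{2\theta})e^{\nu(e^\theta-1)}\le C\nu nv,$$
and summing over $Q$ proves the claim.

Now $\mathbb Ee^{\pm\lambda(Y-\mathbb EY)}\le\exp(\lambda^2\mathbb E[Y^2e^{\lambda|Y|}])$. For $\varepsilon\le1$, Chernoff's method in each class bounds the required probability by $C\sqrt n\exp(-c\varepsilon^2/(L_n^2v))$. By (B), $L_n^2v\log n\to0$.

(b) Apply (a) to $\xi_n\mathbf 1\{|\xi_n|\le L_n\}$ and Markov's inequality to the remainder. The resulting probabilities are summable. ∎

We turn to the tools for the lower bounds. Suppose that $\Lambda\to\infty$. By Lemma 4.1(i), greedy selection gives a set $\mathcal G_n\subset\{h_n'S_1,\dots,h_n'S_N\}$ whose shapes are more than $\sqrt\Lambda$ apart, with
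$$\log\#\mathcal G_n\ge\Lambda-C\sqrt\Lambda .$$
The next lemma shows that any local distortion of the intensity costing less than $\Lambda$ in relative entropy is imitated in one of these windows.

**Lemma 4.5.** *Assume $\Lambda\to\infty$. For each $n$, choose a point $x$, a set $\mathcal G'\subset\mathcal G_n$ containing at least half of $\mathcal G_n$, and a bounded measurable function $g>-1$ vanishing outside $U$. Suppose that*
$$km\|g\|_\infty^2=O(\Lambda),\qquad\limsup_{n\to\infty}\frac{km}{\Lambda}\int\psi(1+g)<1.\tag{4.2}$$
*Let $t_n\to\infty$. With probability tending to one, some $B\in\mathcal G'$ satisfies*
$$\Big|p_B(x)-\int K(t)(1+g(t))f(x-Bt)\,dt\Big|\le t_n\sqrt{\frac{m\sup_U(1+g)}k}.\tag{4.3}$$
*Condition (4.2) holds in particular if $km\|g\|_\infty^2=o(\Lambda)$.*

*Proof.* Let $g_B(y)=g(B^{-1}(x-y))$. The Poisson law $\mathbb Q_B$ with intensity $nf(1+g_B)$ has density
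$$\mathcal L_B=\exp\Big(-n\int fg_B\Big)\prod_{y\in\Pi}(1+g_B(y))$$
with respect to $\mathbb P$. Under $\mathbb Q_B$, the mean of $\log\mathcal L_B$ is $n\int f\psi(1+g_B)\le(1-2\varepsilon)\Lambda$ for some fixed $\varepsilon>0$. Its variance is
$$n\int f(1+g_B)\log^2(1+g_B)\le n\int fg_B^2=O(\Lambda).$$

Let $G_B$ be the event that (4.3) holds and $\log\mathcal L_B\le(1-\varepsilon)\Lambda$. Under $\mathbb Q_B$, the integral in (4.3) is the mean of $p_B(x)$, whose variance is at most $Cm\sup_U(1+g)/k$. Chebyshev's inequality gives $\mathbb Q_B(G_B)\to1$, uniformly in $B$.

Put $Y=(\#\mathcal G')^{-1}\sum_{B\in\mathcal G'}\mathcal L_B\mathbf 1_{G_B}$, so that $\mathbb EY\to1$. For $B\ne B'$, Lemma 4.1(ii) gives
$$\mathbb E\mathcal L_B\mathcal L_{B'}=\exp\Big(n\int fg_Bg_{B'}\Big)\le\exp\big(C\Lambda e^{-\sqrt\Lambda/d}\big)=1+o(1).$$
The diagonal terms contribute at most $e^{(1-\varepsilon)\Lambda}/\#\mathcal G'=o(1)$ to $\mathbb EY^2$. Hence $\mathbb P(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2\to1$. ∎

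Define the local oscillations
$$O_1(x)=\max_{B,B'\in\mathcal G_n}\big|\phi_{\gamma_n}(p_B(x))-\phi_{\gamma_n}(p_{B'}(x))\big|,\qquad O_2(x)=\max_{B,B'\in\mathcal G_n}\big|\ell_{\gamma_n}(\hat p_B(x))-\ell_{\gamma_n}(\hat p_{B'}(x))\big|.$$
Comparing the rule that selects a pointwise maximizer with the rule that selects a minimizer gives
$$2\Delta_n^{(j)}(f)\ge\mathcal T_jO_j.\tag{4.4}$$

**Lemma 4.6.** *Suppose that $\log(1/a_q)\ge2\cdot5^d$ and*
$$v_q:=\frac{2^{-q}}{a_q\log(1/a_q)}\ge1\qquad(q\ge1).$$
*There are $f\in\mathcal F$ and cubes $Q_q$ of volume $v_q$ such that $f=a_q$ within distance $1$ of $Q_q$.*

*Proof.* Place the cubes far apart and add the functions $a_q\min\{1,(2-\operatorname{dist}(x,Q_q))_+\}$. The $q$th has support of volume at most $5^dv_q$. Its mass is thus at most $2^{-q-1}$, and it contributes at most $5^d2^{-q}$ to $\int f|\log f|$. Put the remaining mass in a separate compactly supported Lipschitz bump. ∎

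### Proof of Theorem 2.1

*Sufficiency.* For a constant rule $B$,
$$H^{(1)}_{n,B,\gamma}=-\frac1n\sum_{i=1}^n\int K(u)\,\ell_\gamma\big(f_{n,B}(X_i+Bu)\big)\,du .$$
Take $\xi_n(x)=\int K(u)\zeta_n(x,u)\,du$ for $j=1$, and $\xi_n(x)=\zeta_n(x,0)$ for $j=2$.

When $k\ge1$, we have $K(u)/n\le f_{n,B}(X_i+Bu)\le\kappa n$. On the sample, therefore, $\xi_n(X_i)\le C\log n+|\log f(X_i)|$. With $L_n=(\log n)^2$, the absolute error is at most
$$\mathcal T_2(\xi_n\wedge L_n)+\Big|\frac1n\sum_i\log f(X_i)+H(f)\Big|+\frac2n\sum_i|\log f(X_i)|\,\mathbf 1\{|\log f(X_i)|>\log n\}.\tag{4.5}$$
The last two terms do not involve the bandwidth, and tend to zero a.s. by the strong law.

Every $S\in\mathcal S_n$ satisfies $\rho(I,S)\le d\log(1/h_n')\le\log n$. Lemma 4.1(i) gives $N\le n^C$. Cover $\mathcal S_n$ by its intersections with the $N$ unit balls around the $S_i$, and form $\xi_n$ separately for each piece.

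Each piece has bounded metric entropy, so it satisfies (2.1). Lemma 4.3, applied to a worst piece for each $n$, gives $\int f\,\mathbb E\xi_n\to0$ uniformly over the pieces. Lemma 4.4(a), a union bound and the Borel–Cantelli lemma finish this direction.

*Necessity.* Let $f$ have compact support, and pass to a subsequence on which $k$ converges to a finite limit. Take $B=h_n'S_1$. Thresholding only decreases the estimators, so it suffices to bound them from above when $\gamma=0$.

If $k\to0$, then
$$H^{(1)}_{n,B,0}\le\log k-\int K\log K,\qquad H^{(2)}_{n,B,0}\le\log(k/\kappa),$$
and both tend to $-\infty$.

Otherwise $k\asymp1$, and $\mathbb P(p_B(x)=0)\ge c$. Where $f_B(x)>0$,
$$\mathbb E\phi(p_B)=\phi(f_B)+f_B\,\mathbb E\psi(p_B/f_B)\ge\phi(f_B)+cf_B .$$
Mecke's formula and $K\le K(0)$ give $\mathbb E\phi(p_B)\le f_B\,\mathbb E\log\hat p_B$. Consequently $\mathbb E\log\hat p_B\ge\log f_B+c$.

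Both $|\phi(p_B)|$ and $|\log\hat p_B|$ are at most $C(1+\Pi(x+BU))^2$, and this Poisson count has bounded mean. The first vanishes for $x$ outside a bounded set. Lemma 4.4(b) therefore applies, with $L_n=(\log n)^3$.

Finally, $f_B\to f$ uniformly, with supports in a fixed bounded set, and $\log\hat p_B$ is bounded below. Using Fatou's lemma for $j=2$, we obtain $\limsup H^{(j)}_{n,B,0}\le H(f)-c$ a.s. along the subsequence. ∎

### Proof of Theorem 2.2

*Sufficiency.* For $j=2$, the bound (4.5) holds simultaneously for all rules, with $\xi_n=\zeta_n(\cdot,0)$ formed from the whole of $\mathcal B_n$. Apply Lemmas 4.3 and 4.4(a).

*Necessity.* By Theorem 2.1 we may assume $k\to\infty$.

Suppose first that $\delta\ge c_0>0$ along a subsequence, on which then $\Lambda\to\infty$. Take any $f\in\mathcal F$ and any $x$ with $f(x)>0$. Apply Lemma 4.5 with $t_n=k^{1/4}$, once with $g=0$ and once with $g=\theta\mathbf 1_U$, where $\theta>0$ is a sufficiently small constant. It gives windows whose estimates tend in probability to $f(x)$ and $(1+\theta)f(x)$.

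Thus $O_2(x)\ge\frac12\log(1+\theta)$ with probability tending to one. Lemma 4.4(a), applied to the indicator of this event, and (4.4) give $\liminf\Delta_n^{(2)}(f)\ge\frac14\log(1+\theta)$ a.s. along the subsequence.

Suppose now that $\delta\to0$ and (2.1) fails. Put $\tilde\gamma=\gamma_n\vee\Lambda^{-1}$. Along a subsequence,
$$R:=\frac{\log(1/\tilde\gamma)}{\log(1/\delta)}\longrightarrow\infty .$$
In particular, $\Lambda\to\infty$ on it. Set $a=\delta^2$ and $\tau=\sqrt{\tilde\gamma}=a^{R/4}$. Then
$$ka=o(\Lambda),\qquad k\tau\ge\sqrt\Lambda\to\infty,\qquad\gamma_n=o(\tau),\qquad\tau=o(a).$$
Thin the subsequence to $(n_q)$ so that $R\ge4^q$, $\log n_q\ge2^q$, and the corresponding levels $a_q$ satisfy Lemma 4.6. Take the density given by that lemma.

At $n=n_q$ and $x\in Q_q$, apply Lemma 4.5 with $t_n=(k\tau)^{1/4}$, using $g=0$ and $g=(\tau/a-1)\mathbf 1_U$. It gives $B,B'$ with
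$$\hat p_B(x)=a(1+o_{\mathbb P}(1)),\qquad\hat p_{B'}(x)=\tau(1+o_{\mathbb P}(1)).$$
Both values exceed the threshold with probability tending to one. Hence the event
$$G(x)=\{O_2(x)\ge(R/5)\log(1/a)\}$$
has probability tending to one, and this probability is the same at all $x\in Q_q$.

The local function $\xi_n=\mathbf 1\{x\in Q_q\}\mathbf 1_{G(x)}/(a_qv_q)$ is bounded by $2^q\log(1/a_q)\le2(\log n)^2$, because $1/\delta\le n$. Lemma 4.4(a) gives $\mathcal T_2\xi_n\to1$ a.s. By (4.4),
$$2\Delta_{n_q}^{(2)}(f)\ge(1+o(1))\,a_qv_q\,\frac R5\log\frac1{a_q}=(1+o(1))\frac{2^{-q}R}5\longrightarrow\infty.\qquad∎$$

### Proof of Theorem 2.3

*Sufficiency.* Write $\gamma=\gamma_n$. We use only (2.2), $\delta\le C_0\gamma$ and $k\gamma\to\infty$. By (B) and (2.2), $r$ is smaller than every fixed power of $\gamma$.

Let $p^*(x)=\sup_{B\in\mathcal B_n}p_B(x)$. In a cell, $p_B(x)\le\kappa\Pi(E)/w_l$, where $E=(x+e^2T_{i,l}U)\cap(x+rU)$ has intensity at most $Cmw_l$. For $y>0$, a Poisson variable with mean $\nu$ is at least $y$ with probability at most $(e\nu/y)^y$. Therefore
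$$\mathbb P(p^*\ge t)\le N\sum_{l\ge0}(C_1m/t)^{tw_l/\kappa}.$$
For $t\ge\gamma$ we have $tk\ge\Lambda/C_0$. Thus a sufficiently small constant $\eta\in(0,1)$, with $C_1\eta\le1/e$, gives
$$\mathbb P(p^*\ge t)\le2(C_1m/t)^{tk/(2\kappa)}\qquad\text{for }t\ge\gamma\vee(m/\eta).\tag{4.6}$$

Also, $f\ge m(x)/2$ on a ball of radius $m(x)/(2L)$ lying within a bounded distance of $x$. Hence $m(x)^{d+1}\le C\,\mathbb P(|X_1-x|\le C)$, and
$$\int m^{d+1}\le C.\tag{4.7}$$

Define
$$\xi_n(x)=\sup_{B\in\mathcal B_n}\ \sup_{\gamma_n\le\gamma'\le\bar\gamma_n}\big|\phi_{\gamma'}(p_B(x))-\phi(f(x))\big|,$$
so that $\Delta_n^{(1)}(f)\le\mathcal T_1\xi_n$. We show that $\int\mathbb E\xi_n\to0$.

On $\{m\ge\eta\gamma\}$ we have $m\le2f$ and $\delta\le Cf$. By Lemma 4.2, $p^*/f$ has a uniformly bounded fourth moment there. Moreover,
$$\xi_n\le Cf(1+|\log f|)(1+p^*/f)^2,$$
and $\xi_n(x)\to0$ in probability wherever $f(x)>0$. Uniform integrability and dominated convergence show that this region contributes $o(1)$.

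On $\{m<\eta\gamma\}$, use $|\phi(t)|\le t^2\gamma^{-1}\log(1/\gamma)$ for $t\ge\gamma$. The exponent in (4.6) exceeds $d+2$, so
$$\mathbb E\xi_n\le|\phi(f)|+C\gamma\log(1/\gamma)\,(m/\gamma)^{d+2}.$$
If $m\le2f$, the last term is at most $C|\phi(f)|$. Otherwise $m\le2Lr$, and it is at most $Cr\gamma^{-d-2}m^{d+1}$. By (4.7), this region contributes at most
$$C\int_{\{f<\gamma\}}|\phi(f)|+Cr\gamma^{-d-2}\longrightarrow0 .$$

Finally, $\xi_n\le C(1+p^*)^2$. For $t$ above a fixed constant, (4.6) gives $\mathbb P(p^*\ge t)\le Cm^{d+1}e^{-t}$. In view of (4.7), Lemma 4.4(b) applies with $L_n=(\log n)^3$.

*Necessity.* Again we may assume $k\to\infty$. Pass to a subsequence on which $\delta/\gamma_n\to\infty$, and put
$$\delta'=\delta\wedge1,\qquad M=\min(\delta'/\gamma_n,\ k\delta')^{1/4},\qquad a=\delta'/M^3.$$
Then $M\to\infty$, $a\to0$, and
$$a\ge M\gamma_n,\qquad ka\ge M,\qquad kaM^2\le\Lambda/M,\qquad Ma\le a^{2/3}.$$
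Thin the subsequence to $(n_q)$ so that $M\ge4^q$ and the levels $a_q$ satisfy Lemma 4.6. Take the corresponding density.

At $n=n_q$ and $x\in Q_q$, apply Lemma 4.5 with $t_n=(ka)^{1/4}$, using $g=0$ and $g=(M-1)\mathbf 1_U$. We obtain estimates $a(1+o_{\mathbb P}(1))$ and $Ma(1+o_{\mathbb P}(1))$. Therefore
$$G(x)=\{O_1(x)\ge\tfrac12Ma\log(1/a)\}$$
has probability tending to one, uniformly on $Q_q$. Apply Lemma 4.4(a) to $\mathbf 1\{x\in Q_q\}\mathbf 1_{G(x)}/v_q$. By (4.4), almost surely,
$$2\Delta_{n_q}^{(1)}(f)\ge(1+o(1))\,\tfrac12v_qMa_q\log(1/a_q)=(1+o(1))\,2^{-q-1}M\longrightarrow\infty.\qquad∎$$

### Proof of Theorem 2.4

Fix $x$ with $f(x)>0$, and put
$$Z_B=\frac{p_B(x)-f_B(x)}{\sqrt{2\delta}},\qquad z(x)=\|K\|_2\sqrt{f(x)}.$$
Lemma 4.2, with $s=1+\eta$ and $\eta$ arbitrarily small, gives
$$\sup_{B\in\mathcal B_n}|Z_B|\le z(x)+o_{\mathbb P}(1).\tag{4.8}$$

For $0<\theta<1$, take $g=\pm\theta\sqrt{2\delta/f(x)}\,K/\|K\|_2$ and $t_n=\Lambda^{1/4}$ in Lemma 4.5. Condition (4.2) holds because $km\int\psi(1+g)\sim\theta^2\Lambda$. The integral in (4.3) equals $f_B(x)\pm\theta\sqrt{2\delta}\,(z(x)+o(1))$, and the error there is $o(\sqrt\delta)$. Letting $\theta\uparrow1$, we obtain
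$$\max_{B\in\mathcal G'}\pm Z_B\ge z(x)-o_{\mathbb P}(1)\tag{4.9}$$
for every deterministic $\mathcal G'$ containing at least half of $\mathcal G_n$.

Since $1/k=o(\sqrt\delta)$, both statements also hold with $\hat p_B$ in place of $p_B$. All these estimates converge to $f(x)$ in probability, uniformly in $B$, so the threshold is asymptotically inactive at $x$. Put
$$\lambda_1=z\,|1+\log f|,\qquad\lambda_2=z/f,$$
both set to zero where $f=0$. Then $\int\lambda_j\,d\mu_j=\sigma_j(f)$.

*Part (a).* Use (4.9) with the plus sign on those $B$ for which $f_B(x)$ is at least its median over $\mathcal G_n$. Use it with the minus sign on those for which $f_B(x)$ is at most that median. This gives
$$\max_{\mathcal G_n}p_B(x)-\min_{\mathcal G_n}p_B(x)\ge\sqrt{2\delta}\,\big(2z(x)-o_{\mathbb P}(1)\big).$$
By the mean value theorem, $O_j(x)/\sqrt{2\delta}\ge2\lambda_j(x)-o_{\mathbb P}(1)$. Apply Lemma 4.4(a) and Fatou's lemma to
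$$\mathbf 1\{|x|\le M\}\min\big(M,O_j/\sqrt{2\delta}\big).$$
Then use (4.4) and let $M\to\infty$.

*Part (b).* Write $\gamma=\gamma_n$, so that $\delta\le C\gamma^2$ and $r=o(\gamma)$. Define
$$\xi_n^{(1)}=\sup_B\ \pm\mathbf 1\{p_B\ge\gamma\}\frac{\phi(f_B)-\phi(p_B)}{\sqrt{2\delta}},\qquad\xi_n^{(2)}=\sup_B\ \pm\mathbf 1\{\hat p_B\ge\gamma\}\frac{\log(f_B/\hat p_B)}{\sqrt{2\delta}}.$$
The normalized supremum in the theorem lies between the two values of $\mathcal T_j\xi_n^{(j)}$ obtained by letting $B$ range over $\mathcal G_n$ and over $\mathcal B_n$. The following argument applies to both.

By (4.8) and (4.9), $\xi_n^{(j)}(x)\to\lambda_j(x)$ in probability wherever $f(x)>0$. To justify integration, put
$$\hat D=D+\kappa/k,\qquad W=\frac{\hat D}{\sqrt{(f\vee\gamma)\delta}},$$
where $D$ is taken at $u=0$. Lemma 4.2 gives $\mathbb P(W>Cs)\le Ce^{-s}$ for $s\ge1$, uniformly in $x$. Also $\hat D\le C\gamma W$.

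Where $f\ge\gamma/4$, we have $f/2\le f_B\le2f$, and
$$|\phi(p_B)-\phi(f_B)|\le|1+\log f_B|\,\hat D+\hat D^2/f_B.$$
On $\{\hat p_B\ge\gamma\}$ we also have
$$|\log(\hat p_B/f_B)|\le(\hat D/f_B)(1+\hat D/\gamma).$$

Where $f<\gamma/4$, we have $f_B\le\gamma/2$. A nonzero value of $\xi_n^{(j)}$ then forces $\hat D\ge\gamma/2$, and hence $\delta^{-1/2}\le CW^2$. In particular, $\xi_n^{(1)}(x)\to0$ in probability where $f(x)=0$. Furthermore $f_B\ge cf^{d+1}$, because $K(t)\ge\kappa/2$ and $f(x-Bt)\ge f(x)/2$ for $|t|\le cf(x)$.

Combining the two regions gives
$$|\xi_n^{(1)}|\le C(1+W)^4,\qquad|\xi_n^{(2)}|\le C(1+W)^4\big((f\vee\gamma)^{-1/2}+|\log f|\big).\tag{4.10}$$
The function $\xi_n^{(1)}$ vanishes outside a fixed bounded set, and $\mu_2$ has compact support. Uniform integrability and dominated convergence now yield
$$\int\mathbb E\xi_n^{(j)}\,d\mu_j\longrightarrow\sigma_j(f).$$

It remains to check Lemma 4.4(b), with $L_n=(\log n)^{\alpha+10}$. For $j=2$, the set $\{f\le n^{-5}\}$ contributes $O(n^{-5/2})$ by (4.10). Outside that set, and everywhere for $j=1$, the inequality $|\xi_n^{(j)}|>L_n$ forces $W\ge(\log n)^2$. The exponential tail of $W$ gives the required $O(n^{-2})$ bound. ∎

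### Proof of Proposition 2.5

Put $T=h_n''/h_n'$. The logarithms of the diagonal entries fill the simplex
$$\Big\{t\in\mathbb R^d:\ \sum_it_i=0,\ t_i\le\log T\Big\},$$
on which $\rho$ is the supremum distance. This is a fixed $(d-1)$-dimensional simplex dilated by $\log T$. Hence $N\asymp(\log T)^{d-1}$.

For all matrices, we use the result of Duke, Rudnick and Sarnak (1993): the Haar measure of the elements of $SL_d(\mathbb R)$ with Hilbert–Schmidt norm at most $T$ is asymptotic to $c_dT^{d(d-1)}$, with $c_d>0$. The same order therefore holds for the operator norm.

All $\rho$-balls of a given positive radius have the same finite, positive Haar measure. The balls of radius $1$ around $S_1,\dots,S_N$ cover $\{\|S\|\le T\}$. Those of radius $1/2$ are disjoint and lie in $\{\|S\|\le eT\}$. Thus $N\asymp T^{d(d-1)}$. ∎

## References

Ahmad, I. A. and Lin, P. E. (1976). A nonparametric estimation of the entropy for absolutely continuous distributions. *IEEE Trans. Inform. Theory* **22**, 372–375.

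Arias-Castro, E., Candès, E. J. and Durand, A. (2011). Detection of an anomalous cluster in a network. *Ann. Statist.* **39**, 278–304.

Bouzebda, S. and Elhattab, I. (2011). Uniform-in-bandwidth consistency for kernel-type estimators of Shannon's entropy. *Electron. J. Stat.* **5**, 440–459. arXiv:0807.2153.

Dmitriev, Yu. G. and Tarasenko, F. P. (1973). On the estimation of functionals of the probability density and its derivatives. *Theory Probab. Appl.* **18**, 628–633.

Dony, J. and Einmahl, U. (2006). Weighted uniform consistency of kernel density estimators with general bandwidth sequences. *Electron. J. Probab.* **11**, 844–859.

Duke, W., Rudnick, Z. and Sarnak, P. (1993). Density of integer points on affine homogeneous varieties. *Duke Math. J.* **71**, 143–179.

Einmahl, U. and Mason, D. M. (2005). Uniform in bandwidth consistency of kernel-type function estimators. *Ann. Statist.* **33**, 1380–1403.

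Giné, E. and Mason, D. M. (2008). Uniform in bandwidth estimation of integral functionals of the density function. *Scand. J. Statist.* **35**, 739–761.

Giné, E., Mason, D. M. and Zaitsev, A. Yu. (2003). The $L_1$-norm density estimator process. *Ann. Probab.* **31**, 719–768.

Györfi, L. and van der Meulen, E. C. (1987). Density-free convergence properties of various estimators of entropy. *Comput. Statist. Data Anal.* **5**, 425–436.

Han, Y., Jiao, J., Weissman, T. and Wu, Y. (2020). Optimal rates of entropy estimation over Lipschitz balls. *Ann. Statist.* **48**, 3228–3250.

Klutchnikoff, N. (2014). Pointwise adaptive estimation of a multivariate function. *Math. Methods Statist.* **23**, 132–150.

Last, G. and Penrose, M. (2018). *Lectures on the Poisson Process.* Cambridge University Press.

Lepski, O. (2012). Upper functions for positive random functionals. arXiv:1202.6615.

Lord, W. M., Sun, J. and Bollt, E. M. (2018). Geometric k-nearest neighbor estimation of entropy and mutual information. *Chaos* **28**, 033114.

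Paninski, L. and Yajima, M. (2008). Undersmoothed kernel entropy estimators. *IEEE Trans. Inform. Theory* **54**, 4384–4388.

Terrell, G. R. and Scott, D. W. (1992). Variable kernel density estimation. *Ann. Statist.* **20**, 1236–1265.
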